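# Uniformly Convex Backward Stackelberg Games with Constraints: the Exact Monte Carlo Exponent for Equilibrium Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the backward linear-quadratic Stackelberg game of Feng, Hu and Huang. It is driven by a one-dimensional Brownian motion, and its leader chooses the terminal state under a pointwise convex constraint and an expectation constraint. The coefficients are bounded, random, and known only through evaluations. We assume uniform convexity for both players, boundedly invertible control weights, strict feasibility, and $\nu$-Hölder continuity in time of the coefficients acting on the martingale integrand. The other coefficients need only be measurable. For every $p>\max\{4,2/\nu\}$ we construct a randomized algorithm that computes the equilibrium strategies along a given Brownian path, with root-mean-square error $\varepsilon$, from $O(\varepsilon^{-p})$ evaluations. Here the level of the expectation constraint may be perturbed by $\varepsilon$. The horizon is arbitrary and the constant does not depend on the dimension. The exponent is sharp: on a family of four-dimensional games, every randomized algorithm needs at least a constant times $\varepsilon^{-\max\{4,2/\nu\}}$ evaluations. The lower bound $\varepsilon^{-4}$ holds even if only the terminal weight is random and all other coefficients are constant.

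**Key words:** Backward stochastic differential equation, Stackelberg game, terminal perturbation, pointwise and affine constraints, multilevel Monte Carlo, query complexity.

## 1 Introduction

Let $W$ be a one-dimensional Brownian motion with augmented filtration $\mathbb F=\{\mathcal F_t\}$, and fix $T>0$. A leader $\mathcal A_L$ and a follower $\mathcal A_F$ control the $\mathbb R^n$-valued backward stochastic differential equation (BSDE)
$$dX=[AX+B_1u_1+B_2u_2+CZ]\,ds+Z\,dW,\qquad X(T)=\xi. \tag{1.1}$$
The controls $u_i$ are $\mathbb R^{m_i}$-valued, progressively measurable and square integrable. The leader chooses $u_1$ and a square-integrable $\xi$ subject to
$$\xi\in\mathcal K\ \text{ a.s.},\qquad \langle\alpha,\mathbb E\xi\rangle\ge\beta, \tag{1.2}$$
where $\mathcal K$ is closed and convex. The follower chooses $u_2$. With $G_2=0$, the costs are
$$J_i=\frac12\mathbb E\Big\{\int_0^T\big[\langle Q_iX,X\rangle+\langle S_iZ,Z\rangle+\langle R_iu_i,u_i\rangle\big]ds+\langle G_i\xi,\xi\rangle+\langle H_iX(0),X(0)\rangle\Big\}. \tag{1.3}$$
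All weights are symmetric, and all coefficients except $H_1,H_2$ may be random.

The follower answers $(\xi,u_1)$ with the minimizer $\bar u_2[\xi,u_1]$ of $J_2$. The leader minimizes $J_1(\xi,u_1,\bar u_2[\xi,u_1])$. We write $w[\beta]=(\xi,u_1,u_2)$ for the resulting open-loop Stackelberg equilibrium.

Feng, Hu and Huang [9] introduced this game. They characterized its equilibrium by a system of backward-forward stochastic differential equations (BFSDEs) together with a Karush-Kuhn-Tucker (KKT) condition. The system is coupled at both ends of the time interval, has $Z$ in the forward diffusion, and contains a projection. Because of the projection, Riccati equations do not solve it in general. We ask whether the equilibrium can nevertheless be computed, and at what cost. We first review the related work.

**Backward LQ control and Stackelberg games.** Backward linear-quadratic (LQ) control was studied in [18], and with random coefficients in [19]. Forward leader-follower games were treated in [23], and with affine constraints in [11]. Uniform convexity is the standard hypothesis for indefinite problems with random coefficients [20]. Under it, existence of an equilibrium is already proved in [9]. The constructive results of [9] need small coupling coefficients or, without the pointwise constraint, solvable Riccati equations. A neural network solver for a Stackelberg game with random coefficients is proposed in [22].

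**Numerical methods for coupled systems.** Markovian iterations are analyzed in [3, 14], and a deep BSDE method in [2]. Chassagneux, Crisan and Delarue [5] run Picard iterations recursively on short intervals, following the patching argument of [6], and implement them on a tree. We borrow this recursion over intervals.

**Multilevel Picard methods.** These methods [7] build on multilevel Monte Carlo [10, 12]. They have polynomial cost for discrete-time Bellman equations [1] and for semilinear heat equations, including gradient-dependent ones [24]. The closest result to ours is [15]. It computes solution paths of decoupled Markovian BSDEs, with regular data and a driver independent of $Z$, at cost $\varepsilon^{-2-\delta}$ times a polynomial in the dimension. These results do not apply to the system of [9].

**Terminal perturbation.** Treating the terminal value as the unknown goes back to [8]; a related fixed-point formulation of BSDEs appears in [17]. In this formulation, every operation that looks into the future is a *linear* operator acting on one random variable. Our key estimate is that this operator can be sampled with small error in operator norm, with no regularity of the variable.

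The contributions are as follows. They hold under assumptions (H1)-(H4) of Section 2.

- We compute the equilibrium, up to an $\varepsilon$-perturbation of $\beta$, in $O(\varepsilon^{-p})$ steps for every $p>\max\{4,2/\nu\}$. Here $\nu$ is the Hölder exponent in time of $S_1,S_2,C$. The bound is independent of the dimension. It needs no smallness, ellipticity or Markov property.
- We prove the matching lower bound for all adaptive randomized algorithms. In particular, the usual Monte Carlo exponent $2$ is not attainable for this class.
- We show that the time regularity of the weights $S_i$ cannot simply be dropped: without it, no finite number of evaluations suffices uniformly over the class.

Section 2 states the results. Sections 3 and 4 give dimension-free estimates for the follower and the leader. Section 5 constructs the algorithm, and Section 6 proves the lower bound. Three technical proofs are in the Appendix.

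## 2 Preliminary and main results

We use the Euclidean norm $|\cdot|$ for vectors and the operator norm, also written $|\cdot|$, for matrices. The symbol $\|\cdot\|$ is the $L^2(d\mathbb P)$ norm of a random variable or the $L^2(ds\,d\mathbb P)$ norm of a process. Put $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and
$$\|(X,Y,Z)\|_*^2=\mathbb E\Big[\sup|X|^2+\sup|Y|^2+\int|Z|^2ds\Big].$$
The coefficients are non-anticipating Borel functionals of the Brownian path. We fix $L,\mu\ge1$, $\gamma>0$ and $\nu\in(0,1]$, and assume the following.

**(H1)** All coefficients in (1.1) and (1.3) are bounded by $L$. The matrices $R_i$ are invertible, with $|R_i^{-1}|\le L$.

**(H2)** For $s\le t$ and $i=1,2$, almost surely,
$$|S_i(t)-S_i(s)|\le L(t-s)^\nu,\qquad \mathbb E_s|C(t)-C(s)|^2\le L^2(t-s)^{2\nu}.$$

**(H3)** For all controls $u_1,u_2$ and all $\xi\in L^2_{\mathcal F_T}(\Omega;\mathbb R^n)$,
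$$2J_2(0,0,u_2)\ge\gamma\|u_2\|^2, \tag{2.1}$$
$$2J_1(\xi,u_1,\bar u_2[\xi,u_1])\ge\gamma(\|\xi\|^2+\|u_1\|^2). \tag{2.2}$$

**(H4)** $|\alpha|=1$, and some $x^\circ\in\mathcal K$ satisfies $|x^\circ|\le\mu$ and $\langle\alpha,x^\circ\rangle\ge\beta+1/\mu$.

Assumption (H3) holds if $Q_i,S_i,H_i\ge0$ and $R_i,G_1\ge\gamma I$, which are the standard conditions of [9]. It also allows indefinite weights. It implies that $w[\beta']$ exists and is unique for every feasible level $\beta'$.

Throughout, $c$ denotes positive constants depending only on $L,\gamma,T,\nu$. Constants $c_p$ may also depend on $p$. Neither depends on $n,m_1,m_2,\mu$ or $\mathcal K$.

**The computational problem.** An algorithm receives the constants above, the data $\alpha,\beta,H_1,H_2$, a realized path of $W$ (the *scenario*) and a time $s$. It returns $\hat u_1(s)$, $\hat u_2(s)$ and a vector $\hat\xi$ that does not depend on $s$. It may use random numbers independent of $W$, and norms include the expectation over them.

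The algorithm learns the coefficients through *queries*, which may be chosen adaptively. A query specifies a time and a path, and returns the coefficients at that time on that path. A *step* is one of the following:

- a query, or a Euclidean projection onto $\mathcal K$;
- drawing a random number or an independent Brownian continuation of a path;
- reading a path at one time;
- an elementary operation on scalars or on matrices of order $O(n+m_1+m_2)$.

An output process is *non-anticipating* if its value at $s$ depends on the scenario only through $W|_{[0,s]}$.

**Definition 2.1.** The output $\hat w=(\hat\xi,\hat u_1,\hat u_2)$ is an *$\varepsilon$-approximation* if there is a random feasible level $\hat\beta$, independent of $W$, such that
$$\|\hat\beta-\beta\|\le\varepsilon,\qquad \|\hat w-w[\hat\beta]\|\le\varepsilon.$$

Set $p_*=\max\{4,2/\nu\}$.

**Theorem 2.1.** *Let (H1)-(H4) hold and $p>p_*$. For every $\varepsilon\in(0,1]$ there is an algorithm that returns an $\varepsilon$-approximation in at most $c_p(\mu^3/\varepsilon)^p$ steps. Its controls are non-anticipating, $\hat\xi\in\mathcal K$, and*
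$$\|\hat w-w[\beta]\|\le c(\mu^3\varepsilon)^{1/2}. \tag{2.3}$$
*For the game without the expectation constraint, the same number of steps gives error at most $\varepsilon$ from the exact equilibrium.*

**Theorem 2.2.** *Let $L\ge2$ and $\gamma\le1/2$. For every sufficiently small $\varepsilon$ there is a finite family of games satisfying (H1)-(H4) with the following properties.*

*(a) $n=4$ and $m_1=m_2=1$. The games differ only in $G_1$, which is a Borel function of one Gaussian variable. All other coefficients are deterministic.*

*(b) Any algorithm returning an $\varepsilon$-approximation for each of these games needs, in the worst case, at least $c\,\varepsilon^{-p_*}$ queries in expectation.*

*The same statement holds with the bound $c\,\varepsilon^{-4}$ for a family whose coefficients other than $G_1$ are constant.*

**Corollary 2.1.** *Fix $L\ge2$, $\gamma\le1/2$, $T$, $\mu$ and $\nu$. Let $\mathcal Q(\varepsilon)$ be the optimal worst-case expected number of queries for an $\varepsilon$-approximation, over all games of all dimensions satisfying (H1)-(H4). Then*
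$$\lim_{\varepsilon\to0}\frac{\log\mathcal Q(\varepsilon)}{\log(1/\varepsilon)}=\max\{4,2/\nu\}.$$

**Remark 2.1.** Suppose the coefficients are functions of $(s,\Upsilon(s))$, where $\Upsilon=\int_0^\cdot k\,dW$ is a $D$-dimensional Wiener integral and the covariance of $(W,\Upsilon)$ is explicit. This includes Borel dependence on $W$ at $D$ dates, subject to (H2). Each path used by our algorithm is a concatenation of $O(1+\log(\mu/\varepsilon))$ Brownian pieces, and each piece can be sampled on demand by Gaussian bridges. Apart from queries and projections, a step then takes a number of scalar operations polynomial in $n,m_1,m_2,D$ and $\log(\mu/\varepsilon)$.

## 3 Backward LQ problem for $\mathcal A_F$

Let $t\in[0,T]$, and let $H'=(H_1',H_2')$ be symmetric $\mathcal F_t$-measurable matrices bounded by $c$. Denote by $\mathsf G(t,H')$ the game on $[t,T]$ with $\mathbb F$-progressive controls and initial terms $\langle H_i'X(t),X(t)\rangle$. We call it *$\gamma'$-convex* if it satisfies (2.1) and (2.2) with $\gamma'$ in place of $\gamma$.

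Put $\Gamma_i=B_iR_i^{-1}B_i^\top$ and consider
$$\begin{cases}dX=[AX+\Gamma_2Y+CZ+\varphi]\,ds+Z\,dW,\\ dY=[-A^\top Y+Q_2X+\psi]\,ds+[-C^\top Y+S_2Z+\chi]\,dW,\\ Y(t)=H_2'X(t)+y,\qquad X(T)=\xi.\end{cases} \tag{3.1}$$
Here $y$ is $\mathcal F_t$-measurable and $\varphi,\psi,\chi$ are progressive.

**Lemma 3.1.** *Suppose $\mathsf G(t,H')$ satisfies (2.1) with constant $\gamma/2$. Whenever the right side below is finite, (3.1) has a unique solution, and*
$$\|(X,Y,Z)\|_*\le c\Big(\|\xi\|+\|y\|+\|\chi\|+\Big\|\int_t^T(|\varphi|+|\psi|)\,ds\Big\|\Big). \tag{3.2}$$
*For $\varphi=B_1u_1$ and $y=\psi=\chi=0$, the best response is $R_2^{-1}B_2^\top Y$.*

**Proof.** Replace $B_1u_1$ by $\varphi$ in (1.1), and minimize over $u_2$ the functional
$$J_2+\mathbb E\Big[\langle y,X(t)\rangle+\int_t^T(\langle\psi,X\rangle+\langle\chi,Z\rangle)\,ds\Big].$$
Its quadratic part is $J_2(0,0,u_2)$. By the standard BSDE estimate, the norm of its linear part is bounded by the right side of (3.2). Hence it has exactly one critical point, which obeys the same bound.

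Let $Y$ solve the forward equation in (3.1). Itô's formula shows that the gradient of the functional is $R_2u_2-B_2^\top Y$. Thus critical points correspond one-to-one to solutions of (3.1). The BSDE estimate for $(X,Z)$, followed by the SDE estimate for $Y$, gives (3.2). $\square$

## 4 Terminal-perturbation problem of $\mathcal A_L$

### 4.1 Convexity of subgames

The original game has initial weights only at time $0$. The next result identifies the right initial weights at later times. Write $S(t)=(S_1(t),S_2(t))$.

**Proposition 4.1.** *Under (H1)-(H3), $\mathsf G(t,S(t))$ is $\gamma$-convex for every $t\in[0,T]$. In particular, $G_1+S_1(T)\ge\gamma I$ a.s.*

**Proof.** Let $t>0$. We multiply the subgame by a random sign generated just before $t$. For $\delta\in(0,t)$ write
$$\zeta=\operatorname{sign}(W(t)-W(t-\delta))=\int_{t-\delta}^t\kappa\,dW.$$
The process $\kappa$, extended by zero, is independent of $\mathcal F_{t-\delta}$, and $\|\kappa\|=1$. For $x\in L^2_{\mathcal F_t}$, let $m^x(s)=\mathbb E_s[\zeta x]$ on $[0,t]$, and let $z^x$ be its martingale integrand.

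As $\delta\to0$, $x_\delta=\mathbb E_{t-\delta}x$ tends to $x$ in $L^2$. Moreover $z^{x_\delta}=\kappa x_\delta$, and $m^{x_\delta}$ vanishes before $t-\delta$. Hence $\|z^x-\kappa x_\delta\|\to0$ and
$$\mathbb E\Big[|m^x(0)|^2+\int_0^t|m^x|^2ds+\Big(\int_0^t|z^x|\,ds\Big)^2\Big]\to0. \tag{4.1}$$
By (H2), we may replace $S_i$ on $[t-\delta,t]$ by $S_i(t-\delta)$ with vanishing error. This gives
$$\|z^{S_i(t)x}-S_iz^x\|\to0,\qquad \mathbb E\int_0^t\langle S_iz^x,z^x\rangle ds\to\mathbb E\langle S_i(t)x,x\rangle. \tag{4.2}$$

Take $u_2$ on $[t,T]$, with state $(X,Z)$ for $\xi=0$, $u_1=0$. Define processes on $[0,T]$ by $\zeta(X,Z,u_2)$ after $t$ and by $(m^{X(t)},z^{X(t)},0)$ before $t$. By (4.1), they solve (1.1) up to a drift tending to zero in $L^2(\Omega;L^1)$. They are therefore within $o(1)$ of the true state. Since $\zeta^2=1$, (4.1) and (4.2) show that their cost tends to the cost of $u_2$ in $\mathsf G(t,S(t))$. So (2.1) passes to the subgame.

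Next take $(\xi,u_1)$ and the solution $(X,Y,Z)$ of (3.1) that gives the response in the subgame. Thus $Y(t)=S_2(t)X(t)$. Extend it in the same way, using $m^{Y(t)}$ for $Y$. By (4.1) and (4.2), the extension solves the original follower system for $(\zeta\xi,\zeta u_1\mathbf 1_{[t,T]})$, up to data tending to zero in the norms of (3.2). By Lemma 3.1 it is within $o(1)$ of the true response. So (2.2) also passes to the subgame. For $t=T$ it reads $G_1+S_1(T)\ge\gamma I$.

For $\mathsf G(0,S(0))$, restrict the processes to $[t,T]$ and let $t\downarrow0$. This gives (2.1) directly. A restricted response solves (3.1) for $\mathsf G(t,S(t))$ with $y=Y(t)-S_2(t)X(t)$, which tends to zero in $L^2$. Lemma 3.1 then gives (2.2). $\square$

**Lemma 4.1.** *There is a polygonal path of length at most $c$ from $S(0)$ to $(H_1,H_2)$ along which $\mathsf G(0,H')$ is $\gamma/2$-convex.*

**Proof.** For $\ell\ge L$, use the vertices
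$$(S_1(0),S_2(0)),\quad(\ell I,S_2(0)),\quad(\ell I,H_2),\quad(H_1,H_2).$$
The first and last segments only increase the leader's weight in a $\gamma$-convex game.

On the middle segment, (2.1) holds because $J_2$ is affine in $H_2'$. Let $(X,Y,Z)$ be the response to $v=(\xi,u_1)$ for the weight $H_2'$. It solves (3.1) for the weight $H_2$ with $y=(H_2'-H_2)X(0)$. So it is within $c|X(0)|$ of the response in the original game, and
$$2J_1\ge\gamma\|v\|^2-c\|v\|\,|X(0)|+(\ell-c)|X(0)|^2.$$
A large $\ell$, depending only on $c$ and $\gamma$, makes this at least $\frac\gamma2\|v\|^2$. $\square$

### 4.2 The optimality system

Let $\mathbb X=(X,h)$, $\mathbb Y=(g,Y)$, $\mathbb Z=(Z,q)$, $\mathbb A=\operatorname{diag}(A,A)$ and $\mathbb C=\operatorname{diag}(C,C)$. Set
$$\mathbb Q=\begin{pmatrix}Q_1&Q_2\\Q_2&0\end{pmatrix},$$
and form $\mathbb S,\mathbb B,\mathbb H,\mathbb H'$ in the same way from $S_i,\Gamma_i,H_i,H_i'$. For a multiplier $\lambda$ and $y=(y_1,y_2)\in L^2_{\mathcal F_t}(\Omega;\mathbb R^{2n})$, consider
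$$\begin{cases}d\mathbb Y=[-\mathbb A^\top\mathbb Y+\mathbb Q\mathbb X]\,ds+[-\mathbb C^\top\mathbb Y+\mathbb S\mathbb Z]\,dW,\\ d\mathbb X=[\mathbb A\mathbb X+\mathbb B\mathbb Y+\mathbb C\mathbb Z]\,ds+\mathbb Z\,dW,\\ \mathbb Y(t)=\mathbb H'\mathbb X(t)+y,\end{cases} \tag{4.3}$$
with the terminal condition
$$h(T)=0,\quad \xi:=X(T)\in\mathcal K,\quad \langle G_1\xi+g(T)-\lambda\alpha,x-\xi\rangle\ge0\quad\forall x\in\mathcal K. \tag{4.4}$$
The associated controls are
$$u_1=R_1^{-1}B_1^\top g,\qquad u_2=R_2^{-1}B_2^\top Y. \tag{4.5}$$

For $t=0$, $H'=H$ and $y=0$, this is (BFSDE-1) of [9], with the projection written as a variational inequality. In that case the gradient of the leader's cost is $(G_1\xi+g(T),\,R_1u_1-B_1^\top g)$. This follows from Itô's formula for $\langle g,\delta X\rangle-\langle\delta Y,h\rangle$, where $(\delta X,\delta Y)$ is the response to a variation; see [9, Proposition 4.1]. By convexity, a solution minimizes $J_1-\lambda\langle\alpha,\mathbb E\xi\rangle$ under the pointwise constraint.

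Define
$$\mathbf u_T(y)=\Big(\operatorname*{argmin}_{x\in\mathcal K}\big\{\tfrac12\langle(G_1+S_1(T))x,x\rangle+\langle y_1-\lambda\alpha,x\rangle\big\},\ 0\Big).$$
By Proposition 4.1 this map is $1/\gamma$-Lipschitz. Condition (4.4) is equivalent to
$$\mathbb X(T)=\mathbf u_T\big(\mathbb Y(T)-\mathbb S(T)\mathbb X(T)\big).$$

**Proposition 4.2.** *Suppose $\mathsf G(t,H')$ is $\gamma/2$-convex. Then two solutions of (4.3)-(4.4), with data $(y,\lambda)$ and $(y',\lambda')$, satisfy*
$$\|(\mathbb X-\mathbb X',\mathbb Y-\mathbb Y',\mathbb Z-\mathbb Z')\|_*\le K(\|y-y'\|+|\lambda-\lambda'|), \tag{4.6}$$
*where $K\le c$. If $y=y'$, then also*
$$\tfrac\gamma2(\|\xi-\xi'\|^2+\|u_1-u_1'\|^2)\le(\lambda-\lambda')\langle\alpha,\mathbb E(\xi-\xi')\rangle. \tag{4.7}$$

**Proof.** Let unprimed letters denote differences, and put $v=(\xi,u_1)$. The triple $(X,Y,Z)$ solves (3.1) with data $\xi$, $y_2$ and $\varphi=B_1u_1$. The triple $(h,g,q)$ solves it with terminal value $0$, initial datum $y_1+H_1'X(t)$, $\psi=Q_1X$ and $\chi=S_1Z$. By Lemma 3.1 both have norm at most $c(\|v\|+\|y\|)$.

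Itô's formula for $\langle g,X\rangle-\langle Y,h\rangle$ gives
$$\mathbb E\langle G_1\xi+g(T),\xi\rangle=2\widetilde J_1+\mathbb E\langle y_1,X(t)\rangle-\mathbb E\langle y_2,h(t)\rangle,$$
where $\widetilde J_1$ is the leader's cost expression evaluated at $(v,X,Z)$. By (4.4), the left side is at most $\lambda\langle\alpha,\mathbb E\xi\rangle$. The pair $(X,Z)$ is within $c\|y\|$ of the true response to $v$. Therefore
$$\tfrac\gamma2\|v\|^2\le\lambda\langle\alpha,\mathbb E\xi\rangle+c\|y\|(\|v\|+\|y\|).$$
Both claims follow. $\square$

From now on, $K\ge\max\{1,1/\gamma\}$ is a constant for which (4.6) holds in all games of Proposition 4.1 and Lemma 4.1.

## 5 Solvability and computation of the BFSDEs

If $\nu>1/2$, then (H2) also holds with exponent $1/2$ and a larger $L$. So in this section we assume $\nu\le1/2$ and fix $p>2/\nu$.

Divide $[0,T]$ into intervals of equal length $\Delta\le1$. This length will be chosen in terms of $L,\gamma,T,\nu,p$ only. Until Section 5.4 we fix $\lambda$ and write
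$$\mathfrak m(y)=\mu+|\lambda|+\|y\|.$$

### 5.1 Terminal perturbation on a short interval

Let $[a,b]$ be one of the intervals. For $\eta\in L^2_{\mathcal F_b}(\Omega;\mathbb R^{2n})$, define $\mathcal L\eta=(M,V)$ by
$$M(t)=\mathbb E_t\eta=M(a)+\int_a^t\mathbb Z\,dW,\qquad V(t)=\Big(\int_a^t(\mathbb S-\mathbb S(a))\mathbb Z\,dW,\ \int_a^t\mathbb C\mathbb Z\,ds\Big).$$
We measure such pairs in the norm
$$[\![M,V]\!]^2=\mathbb E\int_a^b(|M|^2+|V|^2)\,ds+\mathbb E|V(b)|^2+\Delta^{2\nu}\mathbb E|M(b)|^2.$$
By (H1) and (H2),
$$[\![\mathcal L\eta]\!]\le c\Delta^\nu\|\eta\|. \tag{5.1}$$

Given $y\in L^2_{\mathcal F_a}$, let $\Theta=(\mathbb Y,\mathbb X)$ solve the *forward* linear equation
$$\Theta=(y,0)+P+\mathcal I,\qquad P=(\mathbb S(a)M,M)+V,\qquad \mathcal I(t)=\int_a^tF_1\Theta\,ds+\int_a^tF_2\Theta\,dW, \tag{5.2}$$
where
$$F_1=\begin{pmatrix}-\mathbb A^\top&\mathbb Q\\ \mathbb B&\mathbb A\end{pmatrix},\qquad F_2=\begin{pmatrix}-\mathbb C^\top&0\\0&0\end{pmatrix}.$$
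Then $(\mathbb X,\mathbb Y,\mathbb Z)$ solves (4.3) on $[a,b]$ with $H'=S(a)$. Conversely, every such solution arises from $\eta=\mathbb X(a)+\int_a^b\mathbb Z\,dW$. Put
$$U=(U^1,U^2)=(y,0)+V(b)+\mathcal I(b),\qquad y_+=U^1-\mathbb S(b)U^2+(\mathbb S(a)-\mathbb S(b))M(b). \tag{5.3}$$
Then $\mathbb X(b)=\eta+U^2$ and $\mathbb Y(b)-\mathbb S(b)\mathbb X(b)=y_+$.

**Proposition 5.1.** *Let $\Delta$ be small enough. For each partition point $a$ and each $y\in L^2_{\mathcal F_a}$, the system (4.3)-(4.4) on $[a,T]$ with $H'=S(a)$ has a unique solution. The map $\mathbf u_a:y\mapsto\mathbb X(a)$ is $K$-Lipschitz on $L^2_{\mathcal F_a}$, and $\|\mathbf u_a(y)\|\le c_p\mathfrak m(y)$.*

**Proof.** The statement holds at $T$, the last bound by comparison with $x^\circ$. Suppose it holds at $b$. Solutions on $[a,T]$ then correspond one-to-one to fixed points of
$$\Phi(\eta)=\mathbf u_b(y_+)-U^2. \tag{5.4}$$
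By (5.1)-(5.3) and Gronwall's lemma, $\Phi$ has Lipschitz constant at most $c\Delta^\nu$. Take $\Delta$ such that this is at most $1/2$. There is then a unique fixed point, and $\|\eta\|+\|y_+\|\le c_p\mathfrak m(y)$. We have $\mathbf u_a(y)=\mathbb E_a\eta$. Propositions 4.1 and 4.2 give the same Lipschitz constant $K$ for $\mathbf u_a$, so the induction continues with the same $\Delta$. $\square$

### 5.2 The multilevel algorithm

A *sampler* is a randomized procedure that reads a Brownian path up to time $b$ and returns a square-integrable vector $\Xi$. Its mean is $\bar\Xi=\mathbb E_b\Xi$. For an integer $N\ge1$, put $\tau=\Delta/N$ and $s_i=a+i\tau$. Values indexed by $i$ are extended as constants on $[s_i,s_{i+1})$.

For $0\le i\le N$ and $1\le r\le N$, let $W^{i,r}$ equal $W$ up to $s_i$ and continue independently afterwards. Run the sampler on it, with fresh random numbers, to obtain $\Xi^{i,r}$. For $i<N$, let $\chi^{i,r}$ be the increment of $W^{i,r}$ over $[s_i,s_{i+1}]$, clipped at $\pm(2\tau\log N)^{1/2}$. Define $\mathcal L_N[\Xi]=(\hat M,\hat V)$ by
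$$\hat M_i=\frac1N\sum_r\Xi^{i,r},\qquad \hat V_j=\sum_{i<j}\Big((\mathbb S(s_i)-\mathbb S(a))(\hat M_{i+1}-\hat M_i),\ \ \mathbb C(s_i)\frac1N\sum_r\Xi^{i,r}\chi^{i,r}\Big).$$
Weighting by a Brownian increment is the usual device for estimating $Z$ [4]. The output is non-anticipating. It uses at most $2N^2$ runs of the sampler and $cN^2$ further steps.

**Lemma 5.1.** *For every sampler,*
$$[\![\mathcal L_N[\Xi]-\mathcal L\bar\Xi]\!]\le c(\Delta/N)^\nu(1+\log N)^{1/2}\|\Xi\|,\qquad \|\hat M_0-\mathbb E_a\bar\Xi\|\le N^{-1/2}\|\Xi\|.$$

The proof is in Section 7.1. Only the $L^2$ norm of $\Xi$ enters. We can therefore apply a coarse grid to a small correction, however irregular that correction is.

Given any non-anticipating pair $(\hat M,\hat V)$ on the grid, form $\hat P$ as in (5.2). Set $\hat{\mathcal I}_0=0$ and
$$\hat\Theta_i=(y,0)+\hat P_i+\hat{\mathcal I}_i,\qquad \hat{\mathcal I}_{i+1}=\hat{\mathcal I}_i+\big[\tau F_1(r_i)+F_2(s_i)(W(s_{i+1})-W(s_i))\big]\hat\Theta_i. \tag{5.5}$$
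The $r_i$ are independent and uniform on $[s_i,s_{i+1}]$, as in randomized schemes for irregular drifts [16]. Define $\hat U$ and $\hat y_+$ by (5.3) with hats.

**Lemma 5.2.** *For every $\eta$, with $\Theta,U,y_+$ given by (5.2)-(5.3),*
$$\|\hat\Theta-\Theta\|+\|\hat U-U\|+\|\hat y_+-y_+\|\le c[\![(\hat M,\hat V)-\mathcal L\eta]\!]+c\tau^\nu(\|y\|+\|\eta\|).$$

The proof is in Section 7.2.

Call $\mathbf u_a$ *computable* if, for each $\varepsilon\in(0,1]$, there is a procedure with the following properties. It receives the value of $y$, reads the scenario only up to $a$, and takes at most $c_p\varepsilon^{-p}$ steps. For every $y\in L^2_{\mathcal F_a}$, it returns $\mathbf u_a(y)$ with $L^2$ error at most $\varepsilon\,\mathfrak m(y)$.

If $y$ also depends on random numbers drawn earlier, we apply $\mathbf u_a$ and all estimates conditionally on those numbers. The estimates then hold unconditionally by Minkowski's inequality.

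**Proposition 5.2.** *If $\Delta$ is small enough, every $\mathbf u_a$ is computable. On each interval, the quantities $\Theta$ and $y_+$ of the solution in Proposition 5.1 can be computed with the same error and cost, with a non-anticipating approximation of $\Theta$.*

**Proof.** For $\mathbf u_T$, use projected gradient descent with step $1/(2L)$, started at the projection of $0$. It contracts by the factor $1-\gamma/(2L)$, and its iterates lie in $\mathcal K$. Hence $\mathbf u_T$ is computable.

Suppose $\mathbf u_b$ is computable, and let $\eta$ be the fixed point of (5.4). Since $\nu p>2$, we can fix an integer $d\ge2$ such that
$$\theta:=2d^{-\nu}\quad\text{satisfies}\quad\theta^{-p}\ge9d^2.$$
Define samplers $\eta_k$ recursively. Put $\eta_0=0$. For $k\ge1$:

1. Compute $(\hat M,\hat V)=\sum_{l=1}^{k-1}\mathcal L_{d^{k-l}}[\eta_l-\eta_{l-1}]$. The two samplers in a difference run on the same path.
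2. Run (5.5) with $N=d^k$.
3. Approximate $\mathbf u_b(\hat y_+)$ with accuracy parameter $\theta^k$, subtract $\hat U^2$, and return the result as $\eta_k$.

All continued paths agree with $W$ up to $a$, so the value of $y$ is passed to them unchanged.

*Error.* Put $e_k=\|\eta_k-\eta\|$, and let $E_k=[\![(\hat M,\hat V)-\mathcal L\eta]\!]$ at level $k$. The means of the differences sum to $\bar\eta_{k-1}$. By (5.1) and Lemma 5.1,
$$E_k\le c\Delta^\nu\Big[e_{k-1}+\sum_{j=1}^{k-1}d^{-\nu j}(1+j\log d)^{1/2}(e_{k-j}+e_{k-j-1})\Big].$$
The approximation in item 3 differs from $\mathbf u_b(y_+)$ by at most
$$\theta^k\mathfrak m(y_+)+(K+1)\|\hat y_+-y_+\|.$$
Lemma 5.2 therefore gives $e_k\le cE_k+c_p\theta^k\mathfrak m(y)$, where $c$ does not depend on $\Delta$.

Suppose $e_l\le c'\theta^l\mathfrak m(y)$ for $l<k$. Then
$$cE_k\le c\Delta^\nu\theta^{-1}\Big[1+2\sum_{j\ge1}2^{-j}(1+j\log d)^{1/2}\Big]\,c'\theta^k\mathfrak m(y).$$
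Choose $\Delta$ so that the factor in front of $c'$ is at most $1/2$. This choice is the same for all intervals. Since $e_0\le c_p\mathfrak m(y)$, induction yields
$$e_k+E_k\le c_p\theta^k\mathfrak m(y).$$
By Lemma 5.2, $\hat\Theta$ and $\hat y_+$ have errors of the same order. So does $\hat M(a)$ as an approximation of $\mathbf u_a(y)$, by the second bound in Lemma 5.1. Computing $\hat M(a)$ requires the scenario only up to $a$.

*Cost.* The number $\mathcal N_k$ of steps at level $k$ satisfies
$$\mathcal N_k\le c_p\theta^{-kp}+ckd^{2k}+\sum_{j=1}^{k-1}2d^{2j}(\mathcal N_{k-j}+\mathcal N_{k-j-1}).$$
If $\mathcal N_l\le c''\theta^{-lp}$ for $l<k$, the sum is at most $4c''\theta^{-kp}\sum_{j\ge1}9^{-j}=\frac12c''\theta^{-kp}$. Also $kd^{2k}\le\theta^{-kp}$. Hence $\mathcal N_k\le c_p\theta^{-kp}$.

Taking the least $k$ with $c_p\theta^k\le\varepsilon$ proves the claims on $[a,b]$. There are $T/\Delta$ intervals, so backward induction completes the proof. $\square$

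### 5.3 The initial condition

**Proposition 5.3.** *For $t=0$, $H'=H$ and $y=0$, the system (4.3)-(4.4) has a unique solution. Its strategies $w^\lambda=(\xi^\lambda,u_1^\lambda,u_2^\lambda)$ can be computed with error $\varepsilon(\mu+|\lambda|)$ in $c_p\varepsilon^{-p}$ steps. The computed controls are non-anticipating, and the computed terminal state lies in $\mathcal K$.*

**Proof.** We use continuation, as in [13], along the path of Lemma 4.1. For $H'$ on this path, let $\Psi_{H'}(y)=\mathbb X(0)$, where $y\in\mathbb R^{2n}$. We claim that the system is uniquely solvable for all $y$, that $|\Psi_{H'}(y)|\le c_p\mathfrak m(y)$, and that $\Psi_{H'}$ is computable. This holds for $H'=S(0)$, where $\Psi_{H'}=\mathbf u_0$.

Suppose it holds for $H'$, and let $H''$ be on the path with $|\mathbb H''-\mathbb H'|\le1/(4K)$. Solutions for $(H'',y)$ correspond to fixed points of
$$x\mapsto\Psi_{H'}\big(y+(\mathbb H''-\mathbb H')x\big).$$
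By (4.6), this is a contraction with factor $1/4$. Its fixed point has norm at most $c_p\mathfrak m(y)$.

Iterate from $0$, using accuracy parameter $2^{-i}$ at iteration $i\ge1$. The errors satisfy $\epsilon_i\le\frac38\epsilon_{i-1}+c_p2^{-i}\mathfrak m(y)$, so $\epsilon_i\le c_p2^{-i}\mathfrak m(y)$. The first $i$ iterations take at most $c_p2^{ip}$ steps. This proves the claim for $H''$. At most $c$ such moves reach $H$.

Now compute $y=(\mathbb H-\mathbb S(0))\Psi_H(0)$. Go forward through the intervals with Proposition 5.2, using each $\hat y_+$ as the next input. By (4.6), each interval multiplies earlier errors by at most $c$. Finally, apply the procedure for $\mathbf u_T$ to get $\hat\xi$, and use (4.5) with one more query at time $s$ to get the controls. $\square$

### 5.4 The KKT condition and proof of Theorem 2.1

Without the expectation constraint, apply Proposition 5.3 with $\lambda=0$.

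Otherwise put $m(\lambda)=\langle\alpha,\mathbb E\xi^\lambda\rangle$, which is $K$-Lipschitz by (4.6). Since $w^\lambda$ minimizes the Lagrangian, we have $w^\lambda=w[\beta']$ whenever
$$\lambda\ge0,\qquad m(\lambda)\ge\beta',\qquad\lambda(m(\lambda)-\beta')=0. \tag{5.6}$$
Comparison with the strategy $(x^\circ,0)$ gives
$$0\le J_1(w^\lambda)\le c\mu^2+\lambda\big(m(\lambda)-\beta-1/\mu\big).$$
So $m(\bar\lambda)\ge\beta$ for $\bar\lambda=c\mu^3$. By continuity, some $\lambda^*\in[0,\bar\lambda]$ satisfies (5.6) with $\beta'=\beta$.

We estimate $m(\lambda)$ for $\lambda\in[0,\bar\lambda]$ by multilevel Monte Carlo. Let $\hat\xi_0=0$, and for $l\ge1$ let $\hat\xi_l$ have error at most $2^{-l}\mu^3$. For $1\le l\le k$, average $8^{k-l}$ independent copies of $\langle\alpha,\hat\xi_l-\hat\xi_{l-1}\rangle$, and add the averages. The error is at most $c_p2^{-k}\mu^3$. Since $p>3$, the cost is at most $c_p2^{kp}$.

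Perform $j=\lceil\log_2(2+2K\bar\lambda/\varepsilon)\rceil$ bisections of $[0,\bar\lambda]$. At each midpoint, estimate $m$ with root-mean-square error at most $\varepsilon/(2\sqrt j)$. Keep the left half if the estimate is at least $\beta$, and the right half otherwise. The largest absolute estimation error $e$ satisfies $\|e\|\le\varepsilon/2$. The final interval $[\hat\lambda,\lambda_+]$ satisfies
$$K(\lambda_+-\hat\lambda)\le\varepsilon/2,\qquad m(\lambda_+)\ge\beta-e,\qquad \hat\lambda=0\ \text{ or }\ m(\hat\lambda)\le\beta+e.$$
Set $\hat\beta=m(\hat\lambda)$ if $\hat\lambda>0$, and $\hat\beta=\min\{\beta,m(0)\}$ otherwise. Then $(\hat\lambda,\hat\beta)$ satisfies (5.6), and $|\hat\beta-\beta|\le e+\varepsilon/2$.

The bisection does not use the scenario. Computing $w^{\hat\lambda}$ with error $\varepsilon$ therefore gives an $\varepsilon$-approximation. The logarithmic factors in the cost are absorbed by running the construction with an exponent between $p_*$ and $p$.

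Finally, (5.6) for $(\hat\lambda,\hat\beta)$ and $(\lambda^*,\beta)$ implies
$$(\hat\lambda-\lambda^*)(m(\hat\lambda)-m(\lambda^*))\le(\hat\lambda-\lambda^*)(\hat\beta-\beta)\le\bar\lambda|\hat\beta-\beta|.$$
Together with (4.7) and Lemma 3.1, this proves (2.3). $\square$

## 6 The lower bound

We construct games whose equilibrium depends on a conditional expectation at $N$ dates. At a fixed fraction of these dates, the relevant information takes about $N$ queries to learn. A query helps at only one date.

### 6.1 A family of games

Let $N$ be even, with $\tau=T/(4N)\le1$. Put $t_k=k\tau$ for $0\le k\le N$, so that $t_N=T/4$. We treat two cases together.

- **Case I:** $\iota=1$ and $f=0$. Put $v=\tau$.
- **Case II:** $\iota=0$. The function $f$ is piecewise linear, equals $\tau^\nu$ at $t_k$ for odd $k<N$, and vanishes at $t_k$ for even $k\le N$ and on $[T/4,T]$. Put $v=\tau^{2\nu}$.

In both cases $|f(t)-f(s)|\le|t-s|^\nu$.

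Let $e_1,\dots,e_4$ be the standard basis of $\mathbb R^4$, and put $E_{ij}=e_ie_j^\top+e_je_i^\top$. For an $\mathcal F_T$-measurable sign $\phi$, take
$$B_2=e_1,\quad C=\iota\,e_2e_1^\top,\quad R_1=R_2=1,\quad S_2=fE_{13}+E_{23},\quad H_2=E_{23},\quad G_1=I-\tfrac12\phi E_{34}.$$
All other coefficients are zero. Let
$$\mathcal K=\{x:x^1=x^2=0,\ x^4=1\},\qquad\alpha=e_4,\qquad\beta=0.$$

If $\xi=0$, then $X^3=Z^3=0$, so $2J_2(0,0,u_2)=\|u_2\|^2$. Also $G_1\ge I/2$. Thus (H1)-(H4) hold with $L=2$, $\gamma=1/2$ and $\mu=1$. At every feasible level the leader chooses $u_1=0$ and $\xi=(0,0,\phi/2,1)$.

Put $M(t)=\mathbb E_t\phi$. The forward equation in (3.1) gives $Y^2=X^3=M/2$ and
$$2u_2(s)=2Y^1(s)=\int_0^sf\,dM-\iota\int_0^sM\,dW.$$
With $\mathcal B=f+\iota W$, integration by parts yields
$$2u_2(s)=-\int_0^sM\,d\mathcal B,\qquad s\ge T/4. \tag{6.1}$$

Choose $r$ further times $t_N<t_{N+1}<\dots<t_{N+r}<T$. For $\Lambda>0$ put
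$$\Upsilon(t)=\int_0^t\sqrt{2\Lambda}\,e^{-\Lambda s}dW(s),\qquad \sigma_i^*=\operatorname{sign}\sin\big(e^{\Lambda t_i}\Upsilon(T)\big),\quad1\le i\le N+r,$$
with $\operatorname{sign}0=1$. The integral is defined on every continuous path by integration by parts. We take $\phi=\phi(\sigma^*)$ for a function $\phi:\{\pm1\}^{N+r}\to\{\pm1\}$. A query then reveals at most one value of this function.

Let $\bar\phi_k$ be the average of $\phi$ over all sequences beginning with $\sigma_1^*,\dots,\sigma_k^*$. The next lemma says that, for large $\Lambda$, the sign $\sigma_i^*$ is revealed at time $t_i$.

**Lemma 6.1.** *Let $t\in[0,T)\setminus\{t_1,\dots,t_{N+r}\}$ and $k=\#\{i\ge1:t_i<t\}$. For every $\phi$, $\|M(t)-\bar\phi_k\|\to0$ as $\Lambda\to\infty$.*

The proof is in Section 7.3.

### 6.2 Proof of Theorem 2.2

We draw $\phi$ at random and bound the average error from below. The argument is a posterior-variance version of Assouad's method [21].

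*Step 1: the prior.* Attach independent uniform signs $\vartheta$ to all sign sequences of length less than $N$. For a sequence $\sigma$ and $k\le N$, put
$$x_k(\sigma)=\vartheta_{\sigma_1\dots\sigma_{k-1}}\sigma_k,\qquad \Sigma_k(\sigma)=x_1(\sigma)+\dots+x_k(\sigma).$$
Given $\vartheta$, let the values $\phi(\sigma)$ be independent signs with means $\frac12\sin(\Sigma_N(\sigma)/\sqrt N)$. All these variables are independent of $W$.

Write $x_k^*$ and $\Sigma_k^*$ for the values at $\sigma^*$. Given $W$, the $x_k^*$ are independent uniform signs. For fixed $\vartheta$ and a fixed prefix of length $k\le N$, the map from $(\sigma_{k+1},\dots,\sigma_N)$ to $(x_{k+1},\dots,x_N)$ is a bijection. Hence, given $(\vartheta,W)$, the variable $\bar\phi_k$ has mean
$$M_k=\tfrac12\cos(N^{-1/2})^{N-k}\sin(\Sigma_k^*/\sqrt N) \tag{6.2}$$
and variance at most $2^{-r}$.

*Step 2: hidden signs.* Give the algorithm the $\sigma$-field $\mathcal R$ generated by:

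- $W$ and the algorithm's own random numbers;
- all signs $\vartheta$ not attached to a prefix of $\sigma^*$;
- the sums $x_{2j-1}^*+x_{2j}^*$, for $1\le j\le N/2$;
- the values of $\phi$ on all sequences beginning with $\sigma_1^*,\dots,\sigma_N^*$.

Call $j$ *active* if $x_{2j-1}^*+x_{2j}^*=0$, and put $b_j=x_{2j-1}^*$. The law of the values in the last item depends on $\vartheta$ only through $\Sigma_N^*$. So, given $\mathcal R$, the active $b_j$ are independent uniform signs.

Every $M_k$ is $\mathcal R$-measurable, except $M_{2j-1}$ for active $j$. For $k\ge N$, $\bar\phi_k$ is $\mathcal R$-measurable as well. By (6.1), (6.2), Lemma 6.1 and the addition formula for the sine,
$$-2u_2(s)=\rho(s)+\sum_j\kappa_jb_j+\mathrm{err}(s),\qquad s\ge T/4, \tag{6.3}$$
where $\rho(s)$ is $\mathcal R$-measurable and
$$\kappa_j=\tfrac12\mathbf 1_{\{j\text{ active}\}}\big(\mathcal B(t_{2j})-\mathcal B(t_{2j-1})\big)\cos(N^{-1/2})^{N-2j+1}\sin(N^{-1/2})\cos\big(\Sigma_{2j-2}^*/\sqrt N\big).$$
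There are finitely many $\phi$ for each $r$. By taking first $r$ and then $\Lambda$ large, we can therefore arrange $\sup_s\|\mathrm{err}(s)\|\le\sqrt v/64$.

The increment of $\mathcal B$ has second moment $v$ and fourth moment at most $3v^2$. This increment, the activity of $j$, and $\Sigma_{2j-2}^*$ are independent. Moreover,
$$\mathbb P(j\text{ active})=\tfrac12,\quad \cos(N^{-1/2})^N\ge\tfrac12,\quad\sin(N^{-1/2})\ge\tfrac1{2\sqrt N},\quad\mathbb E\cos^2\big(\Sigma_{2j-2}^*/\sqrt N\big)\ge\tfrac12.$$
It follows that
$$\mathbb E\sum_j\kappa_j^2\ge\frac v{512},\qquad\mathbb E\sum_j\kappa_j^4\le\frac{v^2}N. \tag{6.4}$$

*Step 3: what a query reveals.* Consider a sequence $\sigma$ whose value $\phi(\sigma)$ is not yet known. It first differs from $\sigma^*$ at an index $k\le N$, which lies in some pair $\{2j-1,2j\}$.

If $j$ is inactive, $\Sigma_N(\sigma)$ is determined by $\mathcal R$. If $j$ is active, it equals a known quantity plus $-b_j$ for $k=2j-1$, and plus $2b_j$ for $k=2j$. Thus the law of the answer depends on at most one hidden sign. Its two possible means lie in $[-1/2,1/2]$ and differ by at most $2/\sqrt N$.

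For any adaptive algorithm, the likelihood of the answers therefore factorizes over $j$. The active $b_j$ remain independent under the posterior.

Let $m_j$ be the posterior mean of $b_j$ for active $j$, and $0$ otherwise. A query changes at most one log-odds ratio, by at most $4/\sqrt N$. Since $m_j$ is the hyperbolic tangent of half the log-odds, it changes by at most $2/\sqrt N$. Each $m_j$ is a martingale starting at $0$. If the expected number of queries is at most $\mathcal Q$, orthogonality of martingale increments gives, at termination,
$$\mathbb E\sum_jm_j^4\le\mathbb E\sum_jm_j^2\le4\mathcal Q/N.$$

*Step 4: conclusion.* By (6.4) and the Cauchy-Schwarz inequality, the expected posterior variance of $\sum_j\kappa_jb_j$ is
$$\mathbb E\sum_j\kappa_j^2(1-m_j^2)\ge\frac v{512}-\frac{2v\sqrt{\mathcal Q}}N.$$
If $\mathcal Q\le2^{-22}N^2$, this is at least $v/1024$. Then (6.3) gives $\|2\hat u_2(s)-2u_2(s)\|\ge\sqrt v/64$ for every $s\ge T/4$, where the norm includes the prior. So for some $\phi$,
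$$\|\hat u_2-u_2\|^2\ge2^{-15}Tv. \tag{6.5}$$
The equilibrium is the same at all feasible levels, so perturbing $\beta$ does not help.

Choose the largest even $N$ with $2^{-15}Tv>\varepsilon^2$. It is of order $\varepsilon^{-2}$ in Case I and of order $\varepsilon^{-1/\nu}$ in Case II. An $\varepsilon$-approximation requires $\mathcal Q>2^{-22}N^2$. This gives the bounds $c\,\varepsilon^{-4}$ and $c\,\varepsilon^{-2/\nu}$, respectively. $\square$

**Remark 6.1.** In Case II, give $f$ height $1$ instead of $\tau^\nu$. Then (H1), (H3) and (H4) still hold, and (6.5) holds with $v=1$ for arbitrarily large $N$. So without a modulus of continuity for $S_2$, no finite query bound achieves a small fixed error over the class, even when $S_2$ is deterministic and continuous.

**Remark 6.2.** The bound $c\,\varepsilon^{-2/\nu}$ also holds with nonnegative weights, for the terminal payoff alone. Take $n=2$, $\mathcal K=\{x^2=1\}$, $\alpha=e_2$ and $\beta=0$. With $f$ from Case II, let $G_1=I-\frac12\phi E_{12}$, $S_1=\frac f{2-f}e_1e_1^\top$ and $R_i=1$, and let all other coefficients vanish. Minimizing over the mean and the martingale integrand of $\xi^1$ gives $2\xi^1=\phi+\frac12\int_0^TM\,df$. Steps 1-4 apply to this variable.

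## Conclusion

Under (H1)-(H4), the equilibrium strategies of the constrained backward Stackelberg game can be approximated, in the sense of Definition 2.1, with a number of queries independent of the dimension. The optimal exponent is $\max\{4,2/\nu\}$. The hard examples are linear problems, so the nonlinear projection does not raise the exponent.

The result has several limits. The constant $c_p$ grows rapidly with the number of short intervals, and we make no claim of practical efficiency. For the unperturbed level $\beta$, (2.3) gives only exponents above $2p_*$. The algorithm does not compute $Z$. The lower bound concerns strategies along a scenario and uses an irregular terminal weight; it leaves open the exponent for smooth Markovian data and for scalar outputs such as the leader's value.

## 7 Appendix

### 7.1 Proof of Lemma 5.1

By homogeneity assume $\|\Xi\|=1$. Let $(M,V)=\mathcal L\bar\Xi$, so that $\|\mathbb Z\|\le1$. Write $\delta_i$ for increments over $[s_i,s_{i+1}]$. Recall that $\tau\le1$ and $\nu\le1/2$.

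Freezing $(M,V)$ at the left end of each cell changes it by at most $c\sqrt\tau$ in $L^2(ds\,d\mathbb P)$. It therefore suffices to estimate the errors at grid points.

Given $W$, the runs are independent, and $\Xi^{i,r}$ has mean $M(s_i)$. Unconditionally, $\Xi^{i,r}$ has the law of $\Xi$. Hence the errors $\epsilon_i=\hat M_i-M(s_i)$ are conditionally independent and centered, with $\|\epsilon_i\|^2\le1/N$. This proves the second bound. It also bounds the contribution of $M$ to the squared norm by $c\tau^{2\nu}$.

*First component of $V$.* Write $\mathbb S_i=\mathbb S(s_i)$. Freezing $\mathbb S$ in the stochastic integral costs at most $c\tau^\nu$. Summation by parts turns the sampling error into
$$\sum_{i<j}(\mathbb S_i-\mathbb S_0)(\epsilon_{i+1}-\epsilon_i)=(\mathbb S_{j-1}-\mathbb S_0)\epsilon_j-\sum_{i=1}^{j-1}(\mathbb S_i-\mathbb S_{i-1})\epsilon_i.$$
By conditional independence, its second moment is at most $c(\Delta^{2\nu}+N\tau^{2\nu})/N\le c\tau^{2\nu}$.

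*Second component of $V$.* Let $\chi_i$ be the clipped increment of $W$. Since $\mathbb E_{s_i}\chi_i=0$, the mean of $\Xi^{i,r}\chi^{i,r}$ given $W$ is $\mathbb E_{s_i}[\chi_i\,\delta_iM]$. We pass from the estimator to $\int_a^{s_j}\mathbb C\mathbb Z\,ds$ in four stages.

1. Replace the averages by their conditional means. By independence, the squared error is at most $c\tau\log N$.

2. Replace $\chi_i$ by $\delta_iW$. A standard normal variable $\mathsf g$ satisfies $\mathbb E(|\mathsf g|-x)_+^2\le e^{-x^2/2}$ for $x\ge0$, so $\mathbb E|\chi_i-\delta_iW|^2\le\tau/N$. The error in cell $i$ is at most $c(\tau/N)^{1/2}(\mathbb E_{s_i}|\delta_iM|^2)^{1/2}$. The total has $L^2$ norm at most $c\sqrt\tau$.

3. Use $\mathbb E_{s_i}[\delta_iW\,\delta_iM]=\mathbb E_{s_i}\int_{s_i}^{s_{i+1}}\mathbb Z\,ds$, and replace $\mathbb C(s_i)$ by $\mathbb C(s)$ inside this conditional expectation. By (H2), the error in cell $i$ is at most $c\tau^{\nu+1/2}(\mathbb E_{s_i}|\delta_iM|^2)^{1/2}$. The total has norm at most $c\tau^\nu$.

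4. Remove the conditional expectations. The resulting errors are martingale differences, with total second moment at most $c\tau\|\mathbb Z\|^2$.

Each error is at most $c\tau^\nu(1+\log N)^{1/2}$ in $L^2$, uniformly in $j$. $\square$

### 7.2 Proof of Lemma 5.2

Put $z=\|y\|+\|\eta\|$, and let $\flat$ denote freezing at the left end of each cell. Standard estimates for (5.2) give
$$\sup_t\|\Theta(t)\|\le cz,\qquad\|\Theta-\Theta^\flat\|+\|P-P^\flat\|\le c\sqrt\tau\,z.$$
We have
$$\hat{\mathcal I}_j-\mathcal I(s_j)=\sum_{i<j}\big[\tau F_1(r_i)+F_2(s_i)\delta_iW\big](\hat\Theta_i-\Theta(s_i))+\mathcal E_j,$$
where
$$\begin{aligned}\mathcal E_j={}&\sum_{i<j}\Big[\tau F_1(r_i)-\int_{s_i}^{s_{i+1}}F_1\,ds\Big]\Theta(s_i)+\int_a^{s_j}(F_2^\flat-F_2)\Theta^\flat\,dW\\&+\int_a^{s_j}F_1(\Theta^\flat-\Theta)\,ds+\int_a^{s_j}F_2(\Theta^\flat-\Theta)\,dW.\end{aligned}$$
Given $W$, the summands in the first term of $\mathcal E_j$ are independent and centered, so that term has norm at most $c\sqrt\tau z$. The second has norm at most $c\tau^\nu z$, by the conditional bound in (H2). The last two have norm at most $c\sqrt\tau z$. Thus $\|\mathcal E_j\|\le c\tau^\nu z$.

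Since $\hat\Theta$ is non-anticipating, the terms containing $\delta_iW$ are martingale differences in the filtration enlarged by the algorithm's random numbers. Therefore
$$\|\hat{\mathcal I}_j-\mathcal I(s_j)\|^2\le c\tau\sum_{i<j}\|\hat{\mathcal I}_i-\mathcal I(s_i)\|^2+c\|\hat P-P\|^2+c\tau^{2\nu}z^2.$$
The discrete Gronwall lemma bounds the left side by $c\|\hat P-P\|^2+c\tau^{2\nu}z^2$. The claim follows from (5.2), (5.3) and $|\mathbb S(a)-\mathbb S(b)|\le c\Delta^\nu$. $\square$

### 7.3 Proof of Lemma 6.1

Given $\mathcal F_t$, the variable $\Upsilon(T)$ is Gaussian with variance $e^{-2\Lambda t}-e^{-2\Lambda T}$. Consider the phases $e^{\Lambda t_i}\Upsilon(T)$ modulo $2\pi$, for $i>k$. Their conditional Fourier coefficient at a nonzero integer vector $(n_i)$ has modulus
$$\exp\Big\{-\tfrac12\Big(\sum_{i>k}n_ie^{\Lambda t_i}\Big)^2\big(e^{-2\Lambda t}-e^{-2\Lambda T}\big)\Big\}.$$
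This is deterministic and tends to zero, because the $t_i$ are distinct and exceed $t$.

The indicator of a sign pattern can be bounded above and below by trigonometric polynomials with arbitrarily close integrals. Hence the conditional law of $(\sigma_i^*)_{i>k}$ tends to the uniform law, uniformly in the conditioning.

For $i\le k$, we have $e^{\Lambda t_i}(\Upsilon(T)-\Upsilon(t))\to0$ in $L^2$. By the preceding argument at time $0$, the phase $e^{\Lambda t_i}\Upsilon(T)$ is asymptotically uniform. So, with probability tending to one, $\sigma_i^*$ equals the $\mathcal F_t$-measurable variable $\operatorname{sign}\sin(e^{\Lambda t_i}\Upsilon(t))$. Since $\phi$ is bounded, these two facts prove the lemma. $\square$
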